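# Correlation and Heterogeneity Determine How Many Markers the 2-Norm Group Bridge Can Select from Independent Gaussian Studies

Claude

*Autonomous unpublished manuscript*

## Summary

The 2-norm group bridge, with index $0<\gamma<1$, selects prognosis markers from several independent studies at once. The number of markers it can select is limited by sample size. We ask whether this means the pooled sample size or that of a single study.

We consider a fixed number $M$ of studies whose $d$ gene expressions are Gaussian and satisfy a sparse Riesz condition. Sample sizes and numbers of events are of the same order, the largest study has $r+1$ events, and $\log d=o(r)$. Suppose that the covariance matrices of any two studies agree within a factor $L$. We show that, with probability tending to one, no outcomes and no tuning give a local minimizer with more than $\{1+L/(1-\gamma)+o(1)\}r$ markers. This bound does not involve $M$, and its constant is sharp as $M\to\infty$.

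When the genes form many independent, identically distributed pathways of fixed size, we find the exact limit of the largest attainable number of markers. For five studies with equal numbers of events and $\gamma=1/2$, the limit is $1.29r$ under independence. Its supremum is $3r$ over correlation structures shared by the studies, and $5r$ over study-specific ones.

**Keywords:** Integrative analysis; Marker selection; 2-norm group bridge; Censored data; Random matrices

## 1. Introduction

A cancer profiling study usually records a few dozen events and thousands of gene expressions. Integrative analysis pools the raw data of several studies to make up for this imbalance. Ma et al. (2012) took this route for breast cancer prognosis. They fitted a separate accelerated failure time (AFT) model to each study by Kaplan–Meier weighted least squares (Stute 1993). They then tied the fits together with the 2-norm group bridge penalty of Ma et al. (2011).

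In their discussion, Ma et al. (2012) observe that sample size limits the number of selected markers. They do not say which sample size. If it is the pooled one, collecting more studies removes the limitation. If it is that of one study, a sufficiently polygenic signature stays out of reach when studies are added.

For a single dataset, the columns selected at a local minimizer of the bridge criterion are linearly independent (Chen et al. 2010). With several studies, the same dimension count gives the pooled number of events as a bound. Other bounds for bridge-type penalties depend on the tuning parameter or on sparsity of the truth (Chen et al. 2014; Hu et al. 2017). Shenouda et al. (2024) bound the support size for a convex penalty when all responses share one design. For the group Lasso, thresholds for recovering a sparse truth are given by Obozinski et al. (2011) and Wang et al. (2013). Ramesh et al. (2021) show that, with enough datasets and random effects, a simple screening statistic recovers supports much larger than the size of one dataset. None of these results determines how many markers the group bridge can select from independent studies.

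This study goes beyond the dimension count in three directions, all for Gaussian expressions and fixed $M$. First, for general well-conditioned correlation, it gives a bound in which the heterogeneity of the studies replaces their number. Second, under a pathway structure, it gives the exact limit of the largest attainable model size. Third, it evaluates this limit for independent genes and shows how far correlation and heterogeneity can raise it.

Section 2 gives the setting and the two general theorems. Section 3 examines the effects of correlation and heterogeneity, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. Integrative Analysis and the Selection Ceiling

### 2.1 Data and model settings

Study $m=1,\dots,M$ has $n^{(m)}$ subjects, and $N=\sum_m n^{(m)}$. Subject $i$ has expressions $X_i^{(m)}\in\mathbb R^d$, observed log time $Y_i^{(m)}$ and Kaplan–Meier weight $w_i^{(m)}$. The weight is positive for an event and zero for a censored subject. Let $\beta$ be the $d\times M$ coefficient matrix, with columns $\beta^{(m)}$ and rows $\beta_j$. The 2-norm group bridge criterion is

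$$\frac12\sum_{m=1}^M\min_{\alpha^{(m)}}\sum_i w_i^{(m)}\big(Y_i^{(m)}-\alpha^{(m)}-\beta^{(m)\top}X_i^{(m)}\big)^2+\lambda\sum_{j=1}^d\|\beta_j\|^\gamma. \tag{1}$$

Gene $j$ is selected if $\beta_j\ne0$. Throughout, $\theta=1-\gamma$.

Fix integers $1\le r_m<n^{(m)}$ and put $r=\max_m r_m$. The **selection ceiling** $\hat s$ is the largest number of genes selected by a local minimizer of (1). The maximum is over all $\lambda>0$, and over all observed times and censoring patterns with between $1$ and $r_m+1$ events in study $m$. Thus $\hat s$ depends on the expressions only. An upper bound on it applies in particular to the global minimizer, under any signal strength and any tuning rule.

Let $\Sigma^{(m)}$ be the covariance matrix in study $m$, and $\Sigma_S^{(m)}$ its submatrix on a gene set $S$. We assume the following.

**(A1)** $M\ge2$ and $\gamma\in(0,1)$ are fixed. The vectors $X_i^{(m)}$ are independent and $N(0,\Sigma^{(m)})$, and $\Sigma^{(m)}$ has unit diagonal.

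**(A2)** $r\to\infty$, $r_m/r\to\rho_m>0$, $N=O(r)$ and $\log d=o(r)$.

**(A3)** There are constants $\sigma>0$ and $L\ge1$ such that, for all $|S|\le N$ and all $m,l$,
$$\sigma I\preceq\Sigma_S^{(m)}\preceq\sigma^{-1}I,\qquad \Sigma_S^{(m)}\preceq L\,\Sigma_S^{(l)}.$$

The first part of (A3) is the sparse Riesz condition (Zhang and Huang 2008), imposed on the population matrices. The second part measures heterogeneity. When the studies share one correlation matrix, $L=1$.

### 2.2 Curvature of the penalty

A **pattern** consists of a gene set $S$ and, for each $j\in S$, a number $c_j>0$ and a unit vector $u_j\in\mathbb R^M$. It defines a symmetric operator $H$ on $\mathbb R^{S\times M}$ by

$$h^\top Hh=\sum_{j\in S}c_j\,h_j^\top B(u_j)h_j,\qquad B(u)=I_M-(1+\theta)uu^\top .$$

If $c_j=\|\beta_j\|^{\gamma-2}$ and $u_j=\beta_j/\|\beta_j\|$, then $\lambda\gamma H$ is the Hessian of the penalty on $S$. The matrix $B(u)$ has eigenvalue $-\theta$ along $u$ and eigenvalue $1$ in the other $M-1$ directions.

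In study $m$, take a set of $r_m+1$ subjects that contains all events. Let $Z_m$ be the $r_m\times d$ matrix of orthonormal contrasts of their expressions. For a fixed set of subjects, its rows are independent $N(0,\Sigma^{(m)})$. The loss in (1) is constant along any direction $h$ with $Z_mh^{(m)}=0$ for all $m$. Hence, at a local minimizer, every set $S$ of selected genes satisfies

$$h^\top Hh\ge0\quad\text{whenever } Z_{m,S}\,h^{(m)}=0\text{ for all }m. \tag{2}$$

Since $H$ is negative definite on the $|S|$-dimensional space $\{h:h_j\in\mathbb Ru_j\}$, this gives the dimension count

$$\hat s\le r_1+\dots+r_M. \tag{3}$$

### 2.3 A bound under general correlation

**Theorem 1.** *Suppose that (A1)–(A3) hold. Then, for every $\varepsilon>0$,*
$$P\Big\{\hat s\le\Big(1+\frac{L}{1-\gamma}+\varepsilon\Big)r\Big\}\to1 .$$

The constant involves neither $M$ nor $\sigma$. With a shared correlation matrix and $\gamma=1/2$, at most about three markers can be selected per event of the largest study. If the true markers exceed this bound by a fixed proportion, selection consistency fails however strong their effects are.

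### 2.4 The exact ceiling under a pathway structure

Ma et al. (2012) simulate genes in independent clusters that represent pathways. We adopt the same structure.

**(A4)** The genes form $d/k$ independent pathways of fixed size $k$, and $d/r\to\infty$. In study $m$, every pathway has the same fixed positive definite correlation matrix.

Condition (A4) implies (A3). Finitely many kinds of pathway can be handled by merging one of each kind into a larger block.

Let $\Pi_m$ be the projection of $\mathbb R^{S\times M}$ onto the coordinates of study $m$. Let $\Sigma_S$ act as $\Sigma_S^{(m)}$ on these coordinates. For $\mu\in(0,\infty)^M$, put
$$\Delta_\mu=\sum_m\mu_m\Pi_m,\qquad D_\mu=\Delta_\mu\Sigma_S.$$
Call a pattern **$\mu$-stable** if $H+D_\mu\succ0$. Its **load** on study $m$ is then

$$\ell_m(H,\mu)=\operatorname{tr}\{\Pi_mD_\mu(H+D_\mu)^{-1}\}=\mu_m\frac{\partial}{\partial\mu_m}\log\det(H+D_\mu).$$

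The load is the number of degrees of freedom that study $m$ spends in a penalized fit with Gram matrix $D_\mu$. Define

$$\kappa=\sup\Big\{\sum_i t_i|S_i|:\ \sum_i t_i\,\ell_m(H_i,\mu)\le\rho_m\ \text{ for all }m\Big\}. \tag{4}$$

The supremum is over $\mu$, over finite families of $\mu$-stable patterns with $S_i$ inside one pathway, and over weights $t_i\ge0$. Only matrices of order at most $kM$ appear in (4).

**Theorem 2.** *Suppose that (A1), (A2) and (A4) hold. Then $\hat s/r\to\kappa$ in probability.*

## 3. Effects of Correlation and Heterogeneity

In this section $\rho_1=\dots=\rho_M=1$. Put

$$K(M,\theta)=\frac{M(1+\theta)}{\{1+\sqrt{(M-1)\theta}\}^2}.$$

Let $\kappa^*(M,L)$ be the supremum of $\kappa$ over all pathway sizes and all positive definite correlation matrices with $\Sigma^{(m)}\preceq L\Sigma^{(l)}$ for all $m,l$.

**Theorem 3.** *Let $M\ge2$ and $\theta=1-\gamma\in(0,1)$.*

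*(i) For independent genes, $\kappa=K(M,\theta)$. For every pathway structure, $\kappa\ge K(M,\theta)$.*

*(ii) For every $L\ge1$,*
$$K(M,\theta/L)\le\kappa^*(M,L)\le\min\{M,\ 1+L/\theta\}.$$

*(iii) We always have $\kappa^*(M,1)\ge2$. If $M\ge\lceil1/\theta\rceil+3$, then $\kappa^*(M,1)=1+1/\theta$.*

Part (i) shows that correlation never lowers the limiting ceiling. In part (ii), the lower bound tends to $1+L/\theta$ as $M\to\infty$, and to $M$ as $L\to\infty$. Thus the constant in Theorem 1 is the best one that is free of $M$, for every $L$. Moreover, with many studies the pooled count (3) can be approached only when heterogeneity is large. Part (iii) shows that, with a shared correlation matrix, the constant in Theorem 1 is already sharp for a finite number of studies.

**Table 1.** Limit of $\hat s/r$ for $\gamma=1/2$ and equal numbers of events.

| Number of studies $M$ | 2 | 4 | 5 | 10 | 50 |
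|---|---|---|---|---|---|
| Independent genes | 1.03 | 1.21 | 1.29 | 1.54 | 2.12 |
| Supremum over shared correlation | 2 | between 2 and 3 | 3 | 3 | 3 |
| Supremum over study-specific correlation | 2 | 4 | 5 | 10 | 50 |

The smaller simulation design of Ma et al. (2012) has four studies with a shared correlation matrix, 50 subjects each and about 50% censoring. With $r=24$, the dimension count allows 96 markers. Our formulas give about 29 for independent genes and at most about 72 for shared correlation. These figures are only indicative, since $r=24$ is far from the asymptotic regime.

## 4. Discussion

Under (A1)–(A3) with bounded heterogeneity, the sample size that limits the 2-norm group bridge is the number of events in the largest study. For independent genes, the ceiling can be raised by changing the bridge index, since $K(M,1-\gamma)\to M$ as $\gamma\to1$. This is a reason to tune $\gamma$ when many markers are expected.

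The proof of Theorem 1 uses the loss only through (2). It therefore also covers the Cox partial likelihood, with $r_m=n^{(m)}-1$.

The results have limitations. Expressions are Gaussian, and $M$ is fixed as $r\to\infty$. The upper bounds cover all local minimizers, but not an estimate stopped after finitely many reweighting steps. The lower bound in Theorem 2 uses outcomes constructed from the expressions and a minimizer that is local. We do not claim that the ceiling is reached by typical AFT data or by the global minimizer. The examples for parts (ii) and (iii) of Theorem 3 have nearly singular pathways. For $\gamma=1/2$, we have not determined $\kappa^*(3,1)$ or $\kappa^*(4,1)$.

## Appendix: Proofs

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_1$ for the nuclear norm. The positive and negative parts of a symmetric matrix are denoted by $A_+$ and $A_-$, so that $A=A_+-A_-$. For a pattern, put $\tilde H=\Sigma_S^{-1/2}H\Sigma_S^{-1/2}$.

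### Reduction to a deterministic problem

The selected genes, their coefficients and the sets of events may all depend on the expressions. The following lemma removes this dependence.

**Lemma 1.** *Suppose that (A1)–(A3) hold, that $1<a<a'$, and that $P(\hat s\ge a'r)\not\to0$. Then there are a constant $\mu_0>0$ and, along a subsequence, deterministic patterns of size $s=\lceil ar\rceil\le N$ with all $c_j\le1$ that have the following property.*

*For every sufficiently small $\eta>0$ there are vectors $\mu\in(0,\infty)^M$ and positive definite matrices $\Gamma$, with $\|\Gamma^{-1}\|=O(1)$, such that*

$$\mu_m\operatorname{tr}(\Pi_m\Gamma)=r_m,\qquad \|(\tilde H+\eta I+\Delta_\mu)\Gamma-I\|_1=o(r). \tag{5}$$

*Moreover $\max_m\mu_m\ge\mu_0$, and with $\eta'=2\eta/\sigma$ there is $F\succeq0$ of rank $o(r)$ such that*

$$0\prec\Sigma_S^{1/2}\Gamma^{-1}\Sigma_S^{1/2}\preceq H+\eta'I+D_\mu+F. \tag{6}$$

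**Proof.** By (3) we may restrict attention to those $r$ with $a'r\le N$. By (A2), there are $\exp\{o(r^2)\}$ ways to choose the sets of subjects and two gene sets of size $O(r)$. Events of probability $\exp(-cr^2)$, with $c>0$, can therefore be excluded for all these choices at once.

*Step 1: many of the largest $c_j$ are comparable.* Choose $\varepsilon>0$ with $1<a-\varepsilon$ and $a+\varepsilon<a'$, and put $s_0=\lceil\varepsilon r\rceil$. Consider disjoint gene sets $T$ and $U$ of sizes $s-s_0$ and $s_0$.

A standard Gaussian $p\times q$ matrix with $p\le q$ has all its singular values within $\sqrt p+x$ of $\sqrt q$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001). Hence, by (A3), there is a constant $b\in(0,1/2)$ such that each of
$$s_{\min}(Z_{m,T})\ge2b\sqrt r,\qquad \|Z_{m,U}\|\le\sqrt r/(2b)$$
has probability at least $1/2$ for large $r$.

Fix $\delta>0$. By Gaussian concentration, each of the two matrices is within Frobenius distance $\delta r$ of a matrix with the stated property, except with probability $\exp(-\sigma\delta^2r^2/2)$. The vector of singular values is 1-Lipschitz in this distance. So at most $\delta^2r/b^2$ singular values of $Z_{m,T}$ are below $b\sqrt r$, and at most that many of $Z_{m,U}$ are above $\sqrt r/b$. Call these exceptional, and choose $\delta$ so that $\delta^2r/b^2<s_0/(2M)$. With probability tending to one, this holds for all choices of subjects, $T$ and $U$.

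Now take $s+s_0$ selected genes of a local minimizer, in increasing order of $c_j$. Let $T$ be the first $s-s_0$, let $S$ be the first $s$, and let $U$ be the last $s_0$. Put $h_j=t_ju_j$ for $j\in U$. For every $m$ we require that

- $h_U^{(m)}$ is orthogonal to the exceptional right singular vectors of $Z_{m,U}$;
- $Z_{m,U}h_U^{(m)}$ is orthogonal to the exceptional left singular vectors of $Z_{m,T}$.

These are fewer than $s_0$ linear conditions, so they have a solution with $\|t\|=1$. We can then solve $Z_{m,T}h_T^{(m)}=-Z_{m,U}h_U^{(m)}$ for all $m$ with $\|h_T\|\le b^{-2}$. Condition (2) on $T\cup U$ gives
$$\theta\min_Uc_j\le b^{-4}\max_Tc_j.$$

Rescale the $c_j$ so that $\max_Sc_j=1$. Then at least $s_0$ genes of $S$ have $c_j\ge c_0:=\theta b^4$. Call a pattern of size $s$ *regular* if it has this property and all $c_j\le1$. We have shown that some regular pattern satisfies (2) with probability not tending to zero.

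*Step 2: passage to a deterministic pattern.* Fix a regular pattern and the sets of subjects. The matrices $Z_{m,S}(\Sigma_S^{(m)})^{-1/2}$ are independent and standard Gaussian. Let $Q$ be the projection onto the direct sum of their kernels. Condition (2) says that
$$\Phi:=\operatorname{tr}(Q\tilde HQ)_-=0.$$

We use concentration of spectral statistics in the manner of Guionnet and Zeitouni (2000). The kernels can be generated by $M$ independent Haar elements of $SO(s)$. Since $\|\tilde H\|\le1/\sigma$ and $|\operatorname{tr}A_--\operatorname{tr}A'_-|\le\|A-A'\|_1$, the function $\Phi$ is $O(\sqrt r)$-Lipschitz in these elements for the Frobenius metric. A $\Lambda$-Lipschitz function on $SO(s)^M$ falls at least $x$ below its mean with probability at most $\exp\{-(s-2)x^2/(24\Lambda^2)\}$ (Meckes 2019, Theorem 5.17).

Suppose that, for some $\delta>0$ and all large $r$, every regular pattern had $E\Phi\ge2\delta r$. Then $P(\Phi\le\delta r)\le\exp(-cr^2)$. Replacing $H$ by $H'$ changes $\Phi$ by at most $Ms\|H-H'\|/\sigma$. So, for each $S$, a net of $\exp\{O(r)\}$ regular patterns controls $\Phi$ to within $\delta r$. A union bound then contradicts Step 1. Hence, along a subsequence, there are deterministic regular patterns with $E\Phi=o(r)$.

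*Step 3: a resolvent equation.* We adapt the leave-one-out method of Silverstein and Bai (1995) and Hachem et al. (2007). Fix $z=-\eta+\mathrm iv$ with $v>0$, and put $G=Q(Q\tilde HQ-z)^{-1}Q$.

Regard the rows $x_i$ of the standard Gaussian matrices as vectors in $\mathbb R^{S\times M}$. Define $Q_i$ and $G_i$ by omitting the constraint $x_i^\top h=0$. Both are independent of $x_i$.

For any vector $y$ we can write $y=(\tilde H-z)Gy+\sum_i\nu_ix_i$ with scalars $\nu_i$. Applying $G_i$ gives $G_iy=Gy+\nu_iG_ix_i$. Thus $G_i-G$ has rank at most one. Since $x_i^\top Gy=0$, we also obtain

$$(\tilde H-z)G+\sum_i\frac{x_ix_i^\top G_i}{x_i^\top G_ix_i}=I. \tag{7}$$

Let $W$ be a deterministic complex matrix with $\|W\|\le1$, and let $x_i$ belong to study $m$. Given $G_i$, the form $x_i^\top G_iWx_i$ has mean $\operatorname{tr}(\Pi_mG_iW)$ and variance $O(r)$. All the resolvents have norm at most $1/v$, so omitting or replacing one row changes $\operatorname{tr}(\Pi_mGW)$ by $O(1)$. By the Efron–Stein inequality,
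$$x_i^\top G_iWx_i=E\operatorname{tr}(\Pi_mGW)+O(\sqrt r)\quad\text{in }L^2,\text{ uniformly in }W.$$

Also $\operatorname{Im}(x_i^\top G_ix_i)\ge c\|Q_ix_i\|^2$ for some $c>0$, and $\|Q_ix_i\|^2$ is chi-square with $s-r_m+1\ge(a-1)r$ degrees of freedom. So $r/|x_i^\top G_ix_i|$ has bounded moments of each fixed order for large $r$. Likewise $|E\operatorname{tr}(\Pi_mG)|$ is at least a constant times $r$.

Multiply (7) by $W$, take traces and expectations, and maximize over $W$. With $\mu_m(z)=r_m/E\operatorname{tr}(\Pi_mG)$, this gives

$$\|(\tilde H-z+\Delta_{\mu(z)})\,EG-I\|_1=o(r). \tag{8}$$

*Step 4: return to the real axis.* Define
$$\Gamma=E\big[Q\{(Q\tilde HQ)_++\eta I\}^{-1}Q\big],\qquad \mu_m=r_m/\operatorname{tr}(\Pi_m\Gamma).$$
Since $EQ=\sum_m(1-r_m/s)\Pi_m$, we have
$$\frac{1-1/a}{\sigma^{-1}+\eta}\,I\preceq\Gamma\preceq\eta^{-1}I.$$

For real $x$,
$$|(x-z)^{-1}-(x_++\eta)^{-1}|\le x_-/(v\eta)+v/\eta^2.$$
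Hence $\|EG-\Gamma\|_1\le E\Phi/(v\eta)+Msv/\eta^2$. For small $v$ it follows that $\mu_m(z)-\mu_m=O(v)+o(1)$. By (8), the norm in (5) is at most $O(vr)+o(r)$, where the constant in $O(vr)$ does not depend on $v$. Since $v$ is arbitrary, (5) holds.

By (5), the symmetric matrix $\Gamma^{-1}-(\tilde H+\eta I+\Delta_\mu)$ has nuclear norm $o(r)$. Only $o(r)$ of its eigenvalues can exceed $\eta$. Multiplying on both sides by $\Sigma_S^{1/2}$ gives (6).

Finally, by regularity, $h^\top Hh\le-\theta c_0\|h\|^2$ on a subspace of dimension $s_0$. For large $r$ this subspace contains a nonzero vector of $\ker F$. So (6) gives $\max_m\mu_m/\sigma\ge\theta c_0-\eta'$, and we can take $\mu_0=\sigma\theta c_0/2$. ∎

### Proof of Theorem 1

If the theorem fails, Lemma 1 applies with some $a>1+L/\theta$. Let $*$ denote a study with the largest $\mu_m$. Put
$$C=\operatorname{diag}(c_j+\eta'),\qquad \Omega=\mu_*C^{-1/2}\Sigma_S^{(*)}C^{-1/2}.$$
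We bound two traces involving $\Omega$.

First, $H+\eta'I\preceq C\otimes I_M$. By (5) and (6),
$$r\ge r_*\ge\operatorname{tr}\{\Pi_*D_\mu^{1/2}(C\otimes I_M+D_\mu+F)^{-1}D_\mu^{1/2}\}.$$
Deleting $F$ changes the matrix that follows $\Pi_*$ by a matrix of norm at most one and rank $o(r)$. Thus

$$r\ge\operatorname{tr}\{\Omega(I+\Omega)^{-1}\}-o(r). \tag{9}$$

Second, let $W=(C+L\mu_*\Sigma_S^{(*)})\otimes I_M$ and $v_j=e_j\otimes u_j$. By (A3) and (6),
$$W+F\succ(1+\theta)\sum_jc_jv_jv_j^\top.$$
Hence $c_jv_j^\top(W+F)^{-1}v_j<1/(1+\theta)$ for each $j$. Since $W\succeq\sigma\mu_0I$,
$$\sum_j(c_j+\eta')\,v_j^\top(W+F)^{-1}v_j\le s\Big(\frac1{1+\theta}+\frac{\eta'}{\sigma\mu_0}\Big).$$
The $v_j$ are orthonormal and $W\succeq C\otimes I_M$, so deleting $F$ changes the left side by at most its rank. Without $F$, the left side equals $\operatorname{tr}(I+L\Omega)^{-1}$. Thus

$$s^{-1}\operatorname{tr}(I+L\Omega)^{-1}\le\frac1{1+\theta}+\frac{\eta'}{\sigma\mu_0}+o(1). \tag{10}$$

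For $\omega\ge0$ we have $\omega/(1+\omega)=f\{1/(1+L\omega)\}$, where
$$f(q)=\frac{1-q}{1+(L-1)q}$$
is convex and decreasing. Apply Jensen's inequality to the eigenvalues of $\Omega$ in (9), and use (10). Letting $r\to\infty$ and then $\eta\to0$, we get
$$1\ge a\,f\{1/(1+\theta)\}=\frac{a\theta}{L+\theta},$$
a contradiction. ∎

### Proof of Theorem 2

**Upper bound.** We first note that $\kappa\ge1$. Take a study $m$ with $\rho_m=1$ and a one-gene pattern with $u=e_m$ and small $c$. For $\mu_m=1$, its load is $1/(1-\theta c)$ on study $m$ and $\mu_l/(\mu_l+c)$ on any other study $l$. Let $\mu_l\to0$ and then $c\to0$.

If the upper bound fails, Lemma 1 therefore applies with some $a>\kappa$. Fix $\tau>0$ with $(1+\tau)\kappa<a$.

The matrices $\tilde H$ and $\Delta_\mu$ are block diagonal over pathways. Let $\Gamma_i$ be the diagonal block of $\Gamma$ for pathway $i$. Taking diagonal blocks does not increase the nuclear norm, so (5) gives
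$$\sum_i\|\tilde H_i+\eta I+\Delta_\mu-\Gamma_i^{-1}\|=o(r).$$
Discard the $o(r)$ pathways whose term exceeds $\eta$. The remaining pathways contain $s-o(r)$ genes and satisfy $\Gamma_i^{-1}\preceq\tilde H_i+2\eta I+\Delta_\mu$. Consequently

$$H_i+\eta'I+D_\mu\succ0,\qquad\sum_i\operatorname{tr}\{\Pi_mD_\mu(H_i+\eta'I+D_\mu)^{-1}\}\le r_m. \tag{11}$$

It remains to remove the term $\eta'I$. Put $\zeta=\tau\sigma/2$ and $\Delta=\operatorname{diag}(\mu_1,\dots,\mu_M)$, and let $\mu_*$ again be the largest entry. We claim that, for small $\eta$, each remaining gene has $c_j'>0$ and a unit vector $u_j'$ with

$$c_j'B(u_j')+2\zeta\Delta\succeq c_jB(u_j)+\eta'I. \tag{12}$$

*Case 1: $c_j+\eta'\le\zeta\mu_*$.* Take $c_j'=c_j+\eta'$ and $u_j'=e_*$. Since $1+\theta<2$, the left side of (12) is at least $c_j'I$, which suffices.

*Case 2: $c_j+\eta'>\zeta\mu_*$.* Then $c_j\ge\zeta\mu_0/2$ and $\mu_*\le2/\zeta$ for small $\eta$. The matrix $V=c_jB(u_j)+\eta'I+\Delta$ is a diagonal block of the first matrix in (11), so it is positive definite. For a unit vector $x$ we have $\|B(u_j)x\|\ge\theta$, and hence
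$$\theta c_j-\eta'\le\|Vx\|+\|\Delta x\|\le\{(\|V\|+\mu_*)\,x^\top(V+\Delta)x\}^{1/2}.$$
So the smallest eigenvalue of $V+\Delta$ has a positive lower bound that is free of $\eta$, $j$ and $r$. For small $\eta$ it follows that $\zeta\{c_jB(u_j)+2\Delta\}\succeq\eta'I$. This is (12) with $c_j'=(1+\zeta)c_j$ and $u_j'=u_j$.

Since $D_\mu\succeq\sigma\Delta_\mu$, the new patterns satisfy
$$H_i'+D_{(1+\tau)\mu}\succeq H_i+\eta'I+D_\mu.$$
By (11) they are $(1+\tau)\mu$-stable, with total load at most $(1+\tau)r_m$ on study $m$. Giving each of them the weight $(1+\tau)^{-1}\min_m(\rho_m/r_m)$ in (4) and letting $r\to\infty$ yields $\kappa\ge a/(1+\tau)$, a contradiction.

**Lower bound.** Fix a feasible family in (4). After shrinking the $t_i$ slightly, we may assume that all constraints are strict. We construct a local minimizer with $\sum_i\lfloor t_ir\rfloor|S_i|$ genes.

*Step 1: a stationary point.* Let the first $r_m+1$ subjects of study $m$ have events, and censor the others before the first event. Each event then has weight $1/(r_m+1)$, and the loss is
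$$\sum_m\frac{\|y_m-Z_m\beta^{(m)}\|^2}{2(r_m+1)}.$$
The contrasts $y_m\in\mathbb R^{r_m}$ of the log event times can be chosen freely.

Let $z_j\in\mathbb R^M$ collect the entries of gene $j$ in the first rows of $Z_1,\dots,Z_M$. The map $b\mapsto\|b\|^{\gamma-2}b$ is a homeomorphism of $\mathbb R^M\setminus\{0\}$. Define $b_j$ by $\|b_j\|^{\gamma-2}b_j=z_j$.

Within a pathway the $z_j$ have a positive joint density. So, with a fixed positive probability, the pattern of $(b_j)_{j\in S_i}$ lies within any prescribed tolerance of the $i$th pattern of the family. Since $d/r\to\infty$, with probability tending to one we can choose $\lfloor t_ir\rfloor$ such pathways for every $i$, all distinct, using the first rows only.

Let $S$ be the resulting gene set. Put $\beta_j=b_j$ on $S$ and $\beta_j=0$ elsewhere, and set
$$y_m=Z_m\beta^{(m)}+\lambda\gamma(r_m+1)e_1 .$$
The gradient of (1) then vanishes on $S$.

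Suppose that the Hessian of the penalty is positive definite on the direct sum of the kernels of the $Z_{m,S}$. Then the Hessian of (1) on $S$ is positive definite for small $\lambda$. Off $S$, the terms $\lambda\|h_j\|^\gamma$ dominate the $O(\|h_j\|)$ change in the loss. So $\beta$ is a strict local minimizer.

*Step 2: positive definiteness.* Let $H$ be assembled from the exact patterns of the family. For small fixed $\eta,\delta>0$ and large $r$, the matrix $A=\tilde H-\eta I+\Delta_\mu$ is positive definite with bounded inverse, and
$$\mu_m\operatorname{tr}(\Pi_mA^{-1})\le(1-2\delta)r_m.$$

Let $G_m$ be $Z_{m,S}(\Sigma_S^{(m)})^{-1/2}$ without its first row. Given the first rows, these are independent standard Gaussian matrices. We show that, with probability tending to one, the direct sum of their kernels misses the compact set
$$\mathcal C=\{h:\ h^\top\Delta_\mu h=1,\ h^\top Ah\le1\}.$$
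This gives $\tilde H\succ\eta I$ on that sum. It suffices for Step 1 if the tolerance there is less than $\sigma\eta$ in operator norm. We may assume that $\mathcal C$ is not empty.

For $h\in\mathcal C$ and $v=(v_1,\dots,v_M)$ with $\|v_m\|\le1$, define
$$\mathcal X_{h,v}=\sum_m\big(v_m^\top G_mh^{(m)}+\xi_m\|v_m\|\|h^{(m)}\|\big),$$
$$\mathcal Y_{h,v}=\sum_m\big(\|v_m\|\,g_m^\top h^{(m)}+\|h^{(m)}\|\,\tilde g_m^\top v_m\big),$$
where $\xi_m$, $g_m$ and $\tilde g_m$ are independent and standard Gaussian. The covariance of $\mathcal X$ minus that of $\mathcal Y$ is
$$\sum_m\big(\|v_m\|\|v_m'\|-v_m^\top v_m'\big)\big(\|h^{(m)}\|\|h'^{(m)}\|-h^{(m)\top}h'^{(m)}\big).$$
This is nonnegative, and it vanishes when $h=h'$. For centered Gaussian processes with these two properties, the inequality of Gordon (1985) states that
$$P(\min_h\max_v\mathcal X_{h,v}\ge x)\ge P(\min_h\max_v\mathcal Y_{h,v}\ge x)\quad\text{for all }x.$$

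Regard $g_m$ as supported on study $m$. The form $g_m^\top A^{-1}g_l$ has variance $O(r)$. Its mean is $\operatorname{tr}(\Pi_mA^{-1})$ if $l=m$, and zero otherwise. Hence, with probability tending to one, for all $\tau\in\mathbb R^M$,
$$\Big(\sum_m\tau_mg_m\Big)^{\!\top}A^{-1}\Big(\sum_m\tau_mg_m\Big)\le(1-\delta)\sum_m\frac{\tau_m^2r_m}{\mu_m}.$$

For $h\in\mathcal C$ take $\tau_m=\mu_m\|h^{(m)}\|/\sqrt{r_m}$, which is $O(r^{-1/2})$. The Cauchy–Schwarz inequality gives $|\sum_m\tau_mg_m^\top h^{(m)}|\le\sqrt{1-\delta}$. On the other hand, $\sum_m\tau_m\|h^{(m)}\|\|\tilde g_m\|\to1$ in probability, uniformly on $\mathcal C$.

Choose $v_m=c\sqrt r\,\tau_m\tilde g_m/\|\tilde g_m\|$ with a small constant $c>0$. This shows that $\min_h\max_v\mathcal Y\ge c'\sqrt r$ for some $c'>0$, with probability tending to one. By Gordon's inequality the same holds for $\mathcal X$. But if some $h\in\mathcal C$ had $G_mh^{(m)}=0$ for all $m$, then $\max_v\mathcal X_{h,v}\le\sum_m|\xi_m|\mu_m^{-1/2}=O_P(1)$. So the probability that such an $h$ exists tends to zero. ∎

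### Proof of Theorem 3

**Part (i).** One-gene patterns are available under every pathway structure. Take $\mu=(1,\dots,1)$, $u=M^{-1/2}(1,\dots,1)$ and $0<c<1/\theta$. Each load equals
$$\frac1M\Big(\frac1{1-\theta c}+\frac{M-1}{1+c}\Big). \tag{13}$$
Its minimum is $1/K(M,\theta)$, attained where $(1-\theta c)/(1+c)=\sqrt{\theta/(M-1)}$. Hence $\kappa\ge K(M,\theta)$.

For the converse, take $k=1$. We must show that unequal effect sizes and unequal use of the studies do not help. We use an entropy averaging argument in the spirit of Alon et al. (2002).

Take a feasible family and put $p=1/\sum_it_i$. As $K\ge1$, we may assume $p<1$. Draw $(c,u)$ from the family with probabilities $pt_i$, so that $E\ell_m\le p$ for all $m$. Loads are unchanged when all $c$ and $\mu$ are multiplied by a common factor. Choose this factor so that $q=1/(1+c)$ has mean $p$.

Put $f_m=\mu_m/(\mu_m+c)$ and $\alpha=\theta/(1+\theta)$, and write $u_m$ for the coordinates of $u$. By the Sherman–Morrison formula, stability means $\sum_lu_l^2(f_l-\alpha)>0$, and
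$$\ell_m=f_m+\frac{u_m^2f_m(1-f_m)}{\sum_lu_l^2(f_l-\alpha)}.$$

Given $(c,u)$, draw a label $J$ with $P(J=m\mid c,u)$ proportional to $u_m^2(f_m-\alpha)_+$. When $f_m>\alpha$,
$$f_m+\frac{f_m(1-f_m)}{f_m-\alpha}=\frac{\mu_m}{\mu_m-\theta c}.$$
Therefore

$$p\ge E\Big[\frac{\mu_mq}{\mu_mq-\theta(1-q)};\,J=m\Big]+E\Big[\frac{\mu_mq}{\mu_mq+1-q};\,J\ne m\Big], \tag{14}$$

and the first denominator is positive on $\{J=m\}$.

From now on consider only those $m$ with $P(J=m)>0$. The first integrand exceeds one, and the second is at least $q$ if $\mu_m\ge1$. So (14) forces $P(J=m)<1$ and $\mu_m<1$. Both integrands are then convex in $q$. Define the positive numbers
$$a_m=E[q;J=m],\quad b_m=E[1-q;J=m],\quad \bar a_m=p-a_m,\quad \bar b_m=1-p-b_m .$$
Jensen's inequality on each of the two events in (14) gives
$$\frac{(\mu_m+\theta)a_mb_m}{\mu_ma_m-\theta b_m}\le\frac{(1-\mu_m)\bar a_m\bar b_m}{\mu_m\bar a_m+\bar b_m}.$$
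Taking reciprocals and rearranging,

$$1\ge\frac{\theta}{\mu_m}\frac{b_m}{a_m}+\frac{\mu_m+\theta}{1-\mu_m}\Big(\frac{b_m}{\bar b_m}+\frac1{\mu_m}\frac{b_m}{\bar a_m}\Big). \tag{15}$$

Expand $1/(1-\mu_m)$ as a geometric series. This shows that the right side is convex in the logarithms of $\mu_m$ and of the three ratios. So (15) remains true when these four quantities are replaced by their geometric means with weights $b_m/(1-p)$.

Put $x^2=(1-p)/p$ with $x>0$. We have
$$\sum_ma_m=p,\qquad \sum_m\bar b_m\le(M-1)(1-p),\qquad \sum_m\bar a_m\le(M-1)p.$$
By the log-sum inequality, the geometric means of the three ratios are at least $x^2$, $1/(M-1)$ and $x^2/(M-1)$, respectively. Hence some $\bar\mu\in(0,1)$ satisfies
$$(M-1)(1-\bar\mu)(\bar\mu-\theta x^2)\ge(\bar\mu+\theta)(\bar\mu+x^2).$$

In particular $\theta x^2<1$. Divide by $\bar\mu$ and use $\bar\mu+\theta x^2/\bar\mu\ge2\sqrt\theta\,x$ on both sides. Taking square roots gives
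$$\sqrt{M-1}\,(1-\sqrt\theta\,x)\ge\sqrt\theta+x.$$
Therefore
$$\frac1p=1+x^2\le1+\Big(\frac{\sqrt{M-1}-\sqrt\theta}{1+\sqrt{(M-1)\theta}}\Big)^2=K(M,\theta).$$

**Part (ii).** The upper bound follows from (3) and Theorems 1 and 2. For $L=1$ the lower bound is part (i). Let $L>1$ and fix $L'\in(1,L)$.

Take $k=Mg$ genes and assign $g$ of them to each study. Let $V_m$ be diagonal, with entry $L'$ for the genes assigned to study $m$ and entry $1$ for the others. In study $m$, use the correlation matrix
$$f_mf_m^\top+\varepsilon V_m,\qquad f_{mj}=(1-\varepsilon V_{m,jj})^{1/2}.$$
Since $\|f_m-f_l\|=O(\varepsilon)$, we have $f_mf_m^\top\preceq Lf_lf_l^\top+O(\varepsilon^2)I$. So the heterogeneity is at most $L$ for small $\varepsilon$.

Take $\mu=(1,\dots,1)$ and $c_j=\varepsilon c$ with $0<c<L'/\theta$. Let $u_j=e_m$ when gene $j$ is assigned to study $m$. Then $H$ is diagonal. Write $H^{(m)}$ for its part in study $m$. The matrix $A_m=H^{(m)}+\mu_m\varepsilon V_m$ is positive definite, so the pattern is stable.

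Study $m$ contributes the factor $\det A_m\cdot(1+\mu_mf_m^\top A_m^{-1}f_m)$ to $\det(H+D_\mu)$. Since $A_m^{-1}$ decreases in $\mu_m$, the last bracket adds at most one to the load. Hence
$$\ell_m\le g\Big(\frac1{1-\theta c/L'}+\frac{M-1}{1+c}\Big)+1 .$$
Minimize over $c$ as in (13), let $g\to\infty$, and let $L'\uparrow L$.

**Part (iii).** Fix a rational $x\in[2,1+1/\theta)$ and an integer $q$ such that $k=xq$ is an integer. We build unit vectors $f_1,\dots,f_k\in\mathbb R^q$ with $\sum_jf_jf_j^\top=xI$ by the spectral tetris construction of Casazza et al. (2011).

For $l=1,\dots,q$ in turn, let $w$ be the amount still missing from the $l$th diagonal entry. Add $\lfloor w\rfloor$ copies of $e_l$. If $\varphi=w-\lfloor w\rfloor>0$, also add the two vectors
$$\sqrt{\varphi/2}\,e_l\pm\sqrt{1-\varphi/2}\,e_{l+1}.$$
Their cross terms cancel, and they contribute $2-\varphi\in(1,2)$ to the next diagonal entry. At $l=q$ we have $\varphi=0$, because $xq$ is an integer.

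Each coordinate lies in the support of at most $\lfloor x\rfloor+3$ vectors, and the supports are intervals. If $M\ge\lfloor x\rfloor+3$, greedy coloring therefore assigns the vectors to studies so that those assigned to one study are orthogonal. For $x=2$ and $q=1$, two studies suffice.

Let $R=(f_i^\top f_j)$. This is a correlation matrix of rank $q$, and $I-R/x$ is the projection onto its kernel. Take $c_j=c$, and $u_j=e_m$ when $f_j$ is assigned to study $m$. Then
$$H^{(m)}=c\{I-(1+\theta)E_m\},$$
where $E_m$ is the coordinate projection onto the genes assigned to study $m$.

By orthogonality, $E_m(I-R/x)E_m=(1-1/x)E_m$. Hence $\|E_mh\|^2\le(1-1/x)\|h\|^2$ on $\ker R$. Since $(1+\theta)(1-1/x)<1$, the matrix $H^{(m)}$ is positive definite on $\ker R$.

It follows that $H^{(m)}+R\succ0$ for small $c$. It also follows that $c^{-k}\det(H^{(m)}+\mu_mR)$ is a polynomial of degree exactly $q$ in $\mu_m/c$. So at $\mu=(1,\dots,1)$ each load tends to $q$ as $c\to0$.

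For fixed $c$, replace $R$ by the positive definite correlation matrix $(1-\varepsilon)R+\varepsilon I$. For small $\varepsilon$ this preserves stability and changes the loads by an arbitrarily small amount. Thus $\kappa^*(M,1)\ge k/q=x$.

Taking $x=2$ proves the first claim. If $M\ge\lceil1/\theta\rceil+3$, we may let $x\uparrow1+1/\theta$, and part (ii) gives equality. ∎
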